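# Credible Hybrid Tax Enforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the hybrid policy of Hämäläinen, Ferraz and Castillo Ramos (2026), profit audits and data checks never detect anything, so an authority without commitment would not carry them out. What can such an authority gain from manipulable data? We characterize its best perfect Bayesian equilibrium, without belief refinements. We assume audits at a fixed price, unbounded liabilities with nondecreasing hazard rates, and declarations that may fall below the lowest true liability. When data are observable, commitment has no value. When data are manipulable and finely detailed, a best equilibrium has class cutoffs and a global verification frontier, whatever the verification cost. Its loss exceeds the committed loss of the same cutoffs by exactly one verification cost per detected misclassification. Every equilibrium that gains from manipulable data involves data bunching. Coarse data can be worthless at every positive verification cost. Adding a verifiable item unrelated to profits restores their full value as that cost vanishes.

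**Keywords:** *Profit audit, Data verification, Commitment, Verification frontier, Bunching.* **JEL codes:** C72, D82, H26.

## 1 Introduction

Tax authorities sort firms by data that the firms supply, and they choose which returns to examine after the returns are in. Hämäläinen, Ferraz and Castillo Ramos (2026; hereafter HFC) analyze the first of these facts. In their policy, each data class has a profit-audit cutoff, and classes whose cutoff lies below a global verification frontier have their data checked. The policy relies on commitment. Every audited profit is correct and every checked class is true, so an authority free to reconsider would cancel all of these examinations.

This paper asks how much of the value of data survives when each examination must be worth its cost at the time it is made. There is no evident reason to expect cutoffs. In the separating equilibrium of Reinganum and Wilde (1986), audit probabilities decline gradually with the report. With two private dimensions and two instruments, equilibria can also involve partial verification, selective escalation and pooling across classes. We optimize over all of them.

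We retain HFC's audit technology and their leading case of a decreasing enforcement index. Audits have a fixed price, liabilities are unbounded, and even the smallest firms can understate. The solution concept is perfect Bayesian equilibrium.

Our benchmark result is that profit audits need no commitment. If data are observable, an equilibrium attains the commitment optimum. Firms below a cutoff are indifferent about how much to understate, so they can understate just enough for their audits to pay for themselves.

Data checks are different. A check pays only if it may uncover a firm from another class that evades enough to cover both the check and the ensuing audit. Only firms facing a much higher cutoff are willing to play this part. Strict treatment of some classes is therefore an input into lenient treatment of others.

The main theorem shows that this is the only obstacle. Suppose the data are detailed enough for similar firms to be treated differently. Then, for every verification cost, a best equilibrium is a frontier policy together with an assignment of misclassifying firms to the verified reports. For each frontier, possibly infinite, the two solve a linear program. The proof combines an accounting identity for arbitrary equilibria with a rearrangement that replaces any gradual audit schedule by two cutoffs.

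Two conclusions of the commitment analysis are reversed. First, HFC read data bunching as a sign of insufficient verification. Without commitment, it occurs in every equilibrium that gains from data. Second, cheap verification no longer guarantees that informative data are useful. With finitely many classes, data can be worthless at every positive verification cost, and this happens for HFC's baseline distributions. A verifiable item unrelated to profits restores their full value in the limit of cheap verification.

### Illustrative example

Let a profit audit cost 20 and a data check cost 2, and let an audited firm pay twice the tax it evaded. Eligible firms have a cutoff of 20. Their declarations of 20 are checked half of the time, and a false classification leads to an audit.

Suppose ordinary firms have a cutoff of 50. An ordinary firm that owes 41 pays 41 in expectation whether it is honest or declares 20 as an eligible firm. Catching it yields $2\cdot21-20=22$. Checks therefore break even if such firms file one in eleven of these declarations.

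Now lower the ordinary cutoff to 28. The ordinary firms willing to misclassify evade at most 8, so catching one yields less than the audit costs. No check is worthwhile, however cheap. Our results show that more elaborate equilibria cannot get around this difficulty.

Section 2 presents the model. Section 3 treats observable data, Section 4 characterizes the best equilibrium with manipulable data, and Section 5 derives the value of data. Section 6 reviews the literature and Section 7 concludes. The remaining proofs are in Appendices A and B.

## 2 Model

**Firms.** There is a unit mass of risk-neutral firms. Each has a private tax liability $t\ge0$, measured from the lowest possible liability, and belongs to one of finitely many risk groups $j$. Group $j$ has share $p_j>0$. Its liabilities have distribution $F_j$, with a finite mean and a density $f_j$ that is positive on $(0,\infty)$. Write $\bar F_j=1-F_j$.

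In units of tax, HFC's enforcement index is $I_j=\bar F_j/f_j$. From Section 4 onward we assume:

> **(H)** Each $I_j$ is nonincreasing.

**Data.** A firm's private data class is $d$. Data are *coarse* if $d=j$. They are *detailed* if $d=(j,z)$, where $z$ is uniform on $[0,1]$ and independent of $(t,j)$. For example, $z$ could be the trailing digits of a payroll figure.

**Reports.** A report $r=(x,c)$ consists of a declared liability $x\in\mathbb R$ and a declared class $c$, which may be left blank ($c=\varnothing$).

**Audits.** After seeing $r$, the authority (the IRS) audits profits with probability $\alpha_Y(r)$, checks data with probability $\alpha_D(r)$, and otherwise does nothing. A check reveals $d$, after which the IRS escalates to a profit audit with probability $\eta(r,d)$. Each profit audit costs $\rho_Y>0$ and each check costs $\rho_D>0$.

**Penalties.** An audited firm pays $\pi(t-x)^+$ in addition to $x$, where $\pi>1$. Define
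$$k=\rho_Y/\pi,\qquad \kappa=\rho_D/\pi,\qquad K=k+\kappa .$$

**A firm's problem.** A firm chooses $r$ to minimize its expected payment
$$x+a(r,d)(t-x)^+,\qquad a(r,d)=\pi[\alpha_Y(r)+\alpha_D(r)\eta(r,d)].$$
It can always pay $t$, so it never declares $x>t$. Indifferent firms may randomize.

**The IRS' problem.** The IRS minimizes its *loss*: expected liabilities, minus taxes and penalties collected, plus examination costs. Costs are in units of revenue. This corresponds to HFC's Lagrangian with the budget multiplier absorbed into $\rho_Y$ and $\rho_D$, and with penalties counted as revenue.

**Timing.** Firms report and then the IRS acts. An *equilibrium* consists of measurable strategies and beliefs. Every type reports optimally, and the IRS acts optimally after every report and every check. Beliefs agree almost surely with the conditional distributions generated by play.

## 3 Benchmark–Observable data

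Suppose the IRS sees each firm's group. A committed cutoff $q$ audits declarations below $q$ with probability $1/\pi$. Its loss in group $j$ is
$$\ell_j(q)=E_j(t-q)^++kF_j(q)=k+E_j[\,t-q-k;\ t\ge q\,],$$
where $E[Y;A]$ means $E[Y\mathbf 1_A]$. The function $\ell_j$ is continuous on $(-\infty,\infty]$, with $\ell_j(\infty)=k$. Define
$$G^A=\min_q\sum_jp_j\ell_j(q),\qquad G^B=\sum_jp_j\min_q\ell_j(q).$$

**Proposition 1 (Observable data).** *With observable data, the smallest loss over all committed audit policies is $G^B$, and an equilibrium without commitment attains it. When there are no data, the same holds for $G^A$. Assumption (H) is not needed.*

In this equilibrium, firms above the cutoff bunch at it, and firms below it declare $t-k$. Auditing the latter exactly breaks even. The IRS does not want to audit the bunching firms, because an optimal cutoff satisfies $\ell_j(q)\le\ell_j(\infty)$. This inequality says that their mean evasion is at most $k$.

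## 4 Equilibrium–Manipulable data

From now on the IRS learns $d$ only through a check. In a given equilibrium, let $e=e(r,d)=E[t-x\mid r,d]$ denote expected evasion after a check.

**Lemma 1 (Examinations break even).** *In every equilibrium, at almost every report,*
$$E[e\mid r]\le k,\qquad E[(e-k)^+\mid r]\le\kappa .$$
*The first holds with equality if $\alpha_Y(r)>0$, and the second if $\alpha_D(r)>0$. Hence the loss equals the tax gap $E[t-x]$.*

*Proof.* A profit audit yields $\pi(E[e\mid r]-k)$. A check with optimal escalation yields $\pi(E[(e-k)^+\mid r]-\kappa)$. If either is positive, the IRS acts for sure, and firms with $e>k$ are present. These firms are audited for sure, directly or after a check. Those with $x<t$ then pay more than $t$, a contradiction. Both returns are thus nonpositive, and an instrument in use must return zero. ∎

In particular, no equilibrium has a loss above $k$. The equilibrium in which every firm declares $t-k$ is the worst one for the IRS.

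### 4.1 Frontier equilibria

A *schedule* consists of a frontier $Q\in(-\infty,\infty]$ and a cutoff $q=q(d)\le Q$ for each class. Under commitment, firms bunching at a cutoff below $Q$ are checked with probability $1/\pi$. The loss is then HFC's Lagrangian,
$$\mathcal L(q,Q)=E[\ell_j(q)]+\kappa\,P(q<Q,\ t\ge q).$$
Let $G^C$ be its infimum over schedules. For fixed $Q$ it can be minimized group by group, so $G^C$ is the same for coarse and detailed data.

To make checks credible, some firms below their own cutoff must pose as members of a class with a lower cutoff $u$. Call them *mimics*. A *plan* is a schedule together with a measure $\Lambda$ on pairs $(t,u)$ such that
$$\Lambda(A\times\mathbb R)\le P(t\in A,\ t<q)\tag{S}$$
for all Borel sets $A\subseteq[0,\infty)$, and
$$\int_{u\in C}(t-u-K)^+\,d\Lambda\ \ge\ \kappa\,P(q\in C,\ t\ge q)\tag{F}$$
for all Borel sets $C\subseteq(-\infty,Q)$.

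Condition (S) limits the supply of mimics. Condition (F) says that their penalties, net of the cost of checking and auditing them, fund the checks on genuine class members. The *cost* of the plan is $\mathcal L(q,Q)+\kappa|\Lambda|$, where $|\Lambda|$ is the mass of mimics.

A *frontier equilibrium* is an equilibrium whose play follows Table 1.

| Firm | Report | Treatment |
|---|---|---|
| $t\ge q(d)$, $q(d)=Q$ | $(Q,\varnothing)$ | None |
| $t\ge q(d)$, $q(d)<Q$ | $(q(d),d)$ | Checked with probability $1/\pi$, then cleared |
| $t<q(d)$, mimic | $(u,c)$ with $q(c)=u<t-K$ | Checked with probability $1/\pi$, then audited |
| $t<q(d)$, other | $(t-k,d)$ | Audited with probability $1/\pi$ |

*Table 1: Play in a frontier equilibrium. Every firm pays $\min\{t,q(d)\}$ in expectation.*

**Proposition 2 (From plans to equilibria).** *Assume (H), with coarse or detailed data. For every plan there is a frontier equilibrium whose loss is at most the plan's cost.*

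A plan ensures only that the IRS is willing to perform the prescribed checks. It ignores the temptation to examine firms that should be left alone. The proof shows that any such temptation points to a plan that is at least as cheap.

### 4.2 Optimality among all equilibria

**Proposition 3 (From equilibria to plans).** *Assume (H). For every equilibrium, with coarse or detailed data, there is a plan for detailed data whose cost is at most the equilibrium loss.*

Checking less often might seem to save resources, but Lemma 1 rules this out. A report that is checked at all must contain enough evasion to pay for checking every firm that files it. Gradual profit auditing is harder to exclude, since it lets one class both receive lenient treatment and supply mimics. The proof splits such a class into a lenient part and a frontier part, which together perform both roles at no greater cost.

**Theorem 1 (Best credible enforcement).** *Assume (H) and detailed data. For every $\rho_D>0$, the smallest loss over all equilibria exists and equals*
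$$G^N=\min_{\text{plans}}\ \{\mathcal L(q,Q)+\kappa|\Lambda|\}.$$
*It is attained by a frontier equilibrium with two properties:*

1. *Its loss equals the committed loss of its own schedule, plus $\rho_D$ times the mass of misclassifications detected.*
2. *For almost every class with cutoff $u<Q$, a positive mass of classes have cutoffs above $u+(\rho_Y+\rho_D)/\pi$. In particular, $u<Q-K$.*

For fixed $Q$, the program is linear in $\Lambda$ and in the joint distribution of $(j,q)$. The search over all equilibria thus reduces to a one-parameter family of linear programs. The frontier structure survives the loss of commitment, but a buffer of width $K$ opens beneath the frontier.

**Corollary 1 (Data bunching).** *Assume (H), with coarse or detailed data. In every equilibrium with loss below $G^A$, a positive mass of reports are both checked and filed by firms of more than one class. At these reports, the share $h$ of filers with $e>k$ and their mean evasion $\bar e$ satisfy*
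$$h\,(\pi\bar e-\rho_Y)=\rho_D .$$
*In particular, an equilibrium with truthful data declarations has a loss of at least $G^A$.*

**Remark 1 (Scope).** Proposition 3 and its proof hold for any set of admissible reports that contains the truthful ones. The lower bound therefore survives a floor on declarations, as well as any refinement.

Attainment, here and in Proposition 1, needs more. Firms must be able to declare up to $k$ less than the lowest liability. The IRS must also attribute an unexpected declaration $x$ to a liability of at least $x+k$. We do not claim that these beliefs survive refinements such as D1.

## 5 Value of data

Let $G^N_{\rm co}$ be the infimum of equilibrium losses with coarse data. Define the best cutoff allocation that respects a buffer of width $k$:
$$G^0=\min\Big\{\sum_jp_j\ell_j(q_j):\ \text{for each } j,\ \ q_j=\max_iq_i\ \text{ or }\ q_j\le\max_iq_i-k\Big\}.$$
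Cutoffs range over $(-\infty,\infty]$. The minimum exists because the constraint set is closed and $\ell_j(q)\ge\max\{-q,0\}$.

**Theorem 2 (Value of data).** *Assume (H). For every $\rho_D>0$,*
$$G^B\le G^C\le G^N\le G^N_{\rm co}\le G^A\qquad\text{and}\qquad G^N_{\rm co}\ge G^0 .$$
*As $\rho_D\to0$, we have $G^N=G^B+O(\rho_D)$, whereas $G^N_{\rm co}\to G^0$.*

The bound $G^N_{\rm co}\le G^A$ is not automatic, because the IRS cannot promise to ignore data that it can check cheaply.

The two limits show why irrelevant detail matters. With coarse data, a whole risk group must face a high cutoff to supply mimics. With detailed data, a fraction of order $\rho_D$ of each group suffices.

**Example 1 (Informative data with no credible value).** Take three equally likely groups with $\bar F_j(t)=\exp(-t^2/b_j^2)$, where $b=(0.68,0.96,1.36)$, and let $k=1.59$. Up to units and rounding, these are HFC's baseline distributions and the shadow price behind their truthful-data cutoffs.

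The optimal cutoffs are $q_j^*=b_j^2/(2k)\approx(0.145,0.290,0.582)$. For $q>0$ we have $\ell_j'(q)=(q/q_j^*-1)\bar F_j(q)$. The common cutoff $0.29$ therefore gives
$$3(G^A-G^B)\le\sum_j\frac{(0.29-q_j^*)^2}{2q_j^*}<0.15 .$$

A nonuniform allocation that respects the buffer has either a cutoff of at most $-0.19$ or a cutoff of at least $1.4$. In the first case, that group's loss exceeds its minimum by at least $0.19$. In the second, integrating $\ell_j'$ from $q_j^*$ to $b_j$ gives an excess of at least $\exp(-1)(b_j-q_j^*)^2/(2q_j^*)>0.19$.

Hence $G^0=G^A$, and coarse data are worthless for every $\rho_D>0$. With commitment or with detailed data, their value tends to $G^A-G^B>0$ as $\rho_D\to0$.

The final result measures what the lack of commitment costs relative to HFC's policy.

**Proposition 4 (Price of credibility).** *Assume (H). Suppose each $\ell_j$ has a unique minimizer $q_j^*$, and that these are finite and distinct. Let $Q^*=\max_jq_j^*$, and let $\rho_D\to0$.*

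1. *If every other $q_j^*$ is below $Q^*-k$, then $G^N-G^C$ and $G^N_{\rm co}-G^C$ are $O(\rho_D^2)$.*
2. *If some $q_j^*$ lies in $(Q^*-k,Q^*)$, then $G^N-G^C$ is of exact order $\rho_D$, and $G^N_{\rm co}-G^C\to G^0-G^B>0$.*

When checks are cheap, commitment matters little if the data call for very different treatment of the top group. It matters most when the data are coarse and call for modest differences.

## 6 Literature

Cutoff rules under commitment go back to Reinganum and Wilde (1985) and Sánchez and Sobel (1993). The commitment half of Proposition 1 is essentially the result of the latter paper. Scotchmer (1987) and Macho-Stadler and Pérez-Castrillo (2002) add audit classes and signals. HFC make the class manipulable, and the two instruments, the frontier and the objective $\mathcal L$ are theirs. Recent work by Das, Yu and Zhang (2026) on worst-case equilibria, and by Bae and Hur (2026) on escalation from self-reported indicators, also fixes the policy in advance.

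Graetz, Reinganum and Wilde (1986) and Reinganum and Wilde (1986) introduced the audit game without commitment. We borrow from them the break-even logic of Lemma 1 and the device of a constant understatement. Erard and Feinstein (1994) add honest taxpayers. Chatterjee, Morton and Mukherji (2008) examine equilibrium selection, and Di Porto, Persico and Sahuguet (2013) take such games to data. Melumad and Mookherjee (1989) recover the commitment outcome through delegation.

Proposition 1 is a short combination of these two traditions. Our main contribution is the solution of the game with a manipulable, separately verifiable class, which to our knowledge has not been studied without commitment.

Commitment is also unnecessary in some persuasion and evidence problems (Glazer and Rubinstein, 2004; Ben-Porath, Dekel and Lipman, 2019). Here it is unnecessary for one instrument and valuable for the other. Theorem 1 is closest in spirit to Krasa and Villamil (2000), who show that limited commitment can make simple debt contracts optimal under costly enforcement.

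## 7 Conclusion

An authority without commitment can use manipulable data only if its checks catch sizable evaders. With a decreasing enforcement index and detailed data, its best equilibrium is a frontier policy in which strictly treated classes supply those evaders. Observed misclassification is then compatible with the best credible enforcement, and the value of data depends on their detail as well as their informativeness. The best equilibrium under an increasing index, a binding floor on declarations or a hard budget remains open.

## Appendix A Omitted results

### A.1 Payment schedules and observable data

**Lemma 2.** *Given slopes $a(r)\ge0$, suppose $R(t)=\inf_r\{x+a(r)(t-x)^+\}$ is finite on $[0,\infty)$. Then $R(t)\le t$, and $R$ is concave with slopes in $[0,1]$. If $r$ attains the infimum at $t$, then $a(r)\ge R'(t+)$. If also $t>\max\{x,0\}$, then $a(r)\le R'(t-)$.*

*Proof.* Reports with $a(r)>1$ or $x>t$ cost at least $t$. If $a(r)\le1$ and $x>t$, the line $x+a(r)(t-x)$ is also at least $t$. So $R$ is the lower envelope of the identity and the lines with $a(r)\le1$. If $r$ is optimal at $t$, then $x\le t$ and $R(t')\le R(t)+a(r)(t'-t)$ for all $t'\ge\max\{x,0\}$. This gives both slope bounds. ∎

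*Proof of Proposition 1.* Fix a group and a committed policy with payment schedule $R$. By Lemma 2 there is a random $\tilde q\in[0,\infty]$ with $R'(t+)=P(\tilde q>t)$. Since $R(0)\le0$, we have $R(t)\le E\min\{t,\tilde q\}$ for each $t$. Auditing type $t$ costs at least $kR'(t+)$. The loss is thus at least $E\ell_j(\tilde q)\ge\min\ell_j$, and a committed cutoff attains this bound.

Now let $q$ minimize $\ell_j$. Firms with $t\ge q$ declare $q$, and the others declare $t-k$. The IRS does not audit $q$, which is optimal because $\ell_j(q)\le k$. At any other $x$ it believes that $t=\max\{x+k,0\}$. It audits with probability $1/\pi$ if $x\ge-k$, and for sure otherwise.

These choices are optimal and the beliefs are correct on path. Any declaration other than $q$ costs at least $t$, so firms also optimize. The loss is $\ell_j(q)$. Without data, apply the argument to the pooled distribution. ∎

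### A.2 Proof of Proposition 2

Let $\phi_j=k-\ell_j$. Its derivative is $1$ on $(-\infty,0)$ and $f_j(I_j-k)$ almost everywhere on $(0,\infty)$. By (H), $\phi_j$ is quasiconcave, and $\phi_j(\infty)=0$. Hence
$$\phi_j(Q)\ge\min\{\phi_j(q),0\}\qquad\text{whenever } q\le Q.\tag{1}$$

*Step 1: tightening.* Delete the part of $\Lambda$ on $\{t\le u+K\}$. Multiply the rest by the density, in $u$, of the right side of (F) with respect to the left side. This density is at most one. So (S) still holds, the cost does not rise, and (F) becomes an equality.

The $u$-marginal of $\Lambda$ now has a density $m(u)$ with respect to $P(q\in du,\ t\ge q)$ on $(-\infty,Q)$. It satisfies
$$m(u)\,E_\Lambda[t-u-k\mid u]=\kappa(1+m(u)).\tag{2}$$
The cost of the plan is $k-E[w]$, where
$$w=\phi_j(q)-\kappa\bar F_j(q)(1+m(q))\mathbf 1_{\{q<Q\}} .$$

*Step 2: removing temptations.* We arrange that $w\ge0$ for almost all classes below the frontier. If $Q<\infty$, we also arrange that
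$$E[\phi_j(Q);\,q=Q]\ge0,\qquad E[\phi_j(Q)^-;\,q=Q]\le\kappa P(q=Q,\ t\ge Q),\tag{3}$$
where $\phi^-=\max\{-\phi,0\}$.

First move every class with $q<Q$ and $w<0$ to the frontier. Scale down $\Lambda$ at each $u$ so that $m(u)$ is unchanged. Condition (S) only relaxes. For a moved class, $w\le\min\{\phi_j(q),0\}$, so by (1) the cost does not rise.

If the first inequality in (3) now fails, raise the frontier, and all cutoffs equal to it, to $\infty$. This lowers the cost.

Suppose instead that only the second inequality fails, and call its left side $\Phi$. Let $n^-$ be the mass of firms with $t\ge Q$ in frontier classes with $\phi_j(Q)<0$. Let $n^+$ be the corresponding mass in the other frontier classes. Thus $\Phi>\kappa(n^-+n^+)$.

Raise the frontier and the cutoffs of the former classes to $\infty$. The latter classes keep the cutoff $Q$ and are now checked. Add the $n^-$ firms as mimics with $u=Q$, which (S) now permits. They contribute at least $\Phi-\kappa n^->\kappa n^+$ to (F), so the result is a plan. Its cost changes by $-\Phi+\kappa(n^++n^-)<0$.

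In either case the frontier is now infinite. Repeating Step 1 and the first operation above completes the arrangement.

If the frontier classes have mass zero, set $Q=\infty$. Move to the frontier the null set of classes at which any of the almost-everywhere statements above fails.

*Step 3: the equilibrium.* Firms follow Table 1. By (S), mimics can be drawn from the firms with $t<q$ so that $(t,u)$ has measure $\Lambda$. A mimic with target $u$ draws $c$ from the class distribution of the firms with $q=u\le t$. Its true class differs from $c$, since $q(d)>t>u$. The IRS acts as follows.

- At $(u,c)$ with $u=q(c)<Q$, it checks with probability $1/\pi$ and escalates if and only if $d\ne c$. This escalation rule is optimal: mimics evade more than $k$, while members of $c$ evade at most $k$ on average because $\phi_j(u)\ge0$. A class not expected at this report is believed to evade more than $k$. By (2), the check breaks even. A direct audit yields $\pi\big[\kappa-\phi_j(u)/((1+m(u))\bar F_j(u))\big]$, which is nonpositive because $w\ge0$.
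- At $(Q,\varnothing)$ it does nothing. This is optimal by (3).
- At every other report it believes that $t=\max\{x+k,0\}$ and audits as in Proposition 1. A check adds nothing. The belief is correct at the reports $(t-k,d)$.

After a check that its strategy never prescribes, the IRS escalates optimally given its beliefs.

For a firm of class $d$, every report other than $(q(d),d)$ and $(Q,\varnothing)$ costs at least $t$. Its minimum payment is therefore $\min\{t,q(d)\}$, which Table 1 attains.

Payments and the mass of profit audits equal those under commitment to the same schedule. The only additional expense is the checks on mimics, which cost $\rho_D|\Lambda|/\pi=\kappa|\Lambda|$. The loss is thus the cost of the final plan. ∎

### A.3 Proof of Proposition 3

Fix an equilibrium and let $s(r)=\pi[\alpha_Y(r)+\alpha_D(r)]$, so that $s(r)\ge a(r,d)$. Define
$$R_d(t)=\inf_r\{x+a(r,d)(t-x)^+\},\qquad U(t)=\inf_r\{x+s(r)(t-x)^+\}.$$
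Here $R_d$ is the equilibrium payment, so it is finite and measurable in $(t,d)$. Also $R_d\le U$, and Lemma 2 applies to both.

Let $\tau_d$ and $Q$ be the smallest points from which $R_d$ and $U$, respectively, are constant. Set them to $\infty$ if there is no such point. When $\tau_d<\infty$, let $q_d=R_d(\tau_d)\le\tau_d$. The statements below hold almost surely.

*Step 1: accounting.* By Lemma 2, firms with $t<\tau_d$ face $a>0$. Firms with $t>\tau_d$ pay less than $t$, so they face $a=0$ and declare $q_d$. Define the events
$$N=\{t>\tau_d\}=\{a=0\},\qquad V=\{\alpha_Y=0<\alpha_D\},\qquad M=V\cap\{e>k\}.$$

By Lemma 1, reports with $\alpha_Y>0$ contribute zero to $E[t-x-k]$. Firms that file a report with $\alpha_Y=\alpha_D=0$ lie in $N$. Optimal escalation gives $e\ge k$ on $V\setminus N$ and $e\le k$ on $V\cap N$. Therefore
$$E[t-x-k;\,V\setminus N]=E[(e-k)^+;V]=\kappa P(V),$$
and
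$$\text{loss}=k+E[t-q_d-k;\,N]+\kappa P(V).\tag{4}$$

*Step 2: mimics.* On $M$ escalation is certain, so $a=s>0$. Hence $M$ and $N$ are disjoint, and the report of a firm in $M$ attains $U(t)$. If $x<t$, Lemma 2 gives $U'(t-)>0$. Thus
$$t\le\min\{\tau_d,Q\}\quad\text{on } M\cap\{x<t\}.\tag{5}$$
At reports in $V$, Lemma 1 gives
$$E[(t-x-K)\mathbf 1_M\mid r]=\kappa\,[1-P(M\mid r)]\ge\kappa P(N\mid r).\tag{6}$$

*Step 3: lenient classes.* Call $d$ *lenient* if $\tau_d<\infty$ and $q_d<\sup U$, and *strict* otherwise.

A firm in $N$ from a lenient class files a report with $s>0$, since otherwise $U\le q_d$. So it lies in $V$ and has $e\le k$. It follows that $E[t-q_d\mid d,\ t>\tau_d]\le k$. By (6), its report is also filed by firms in $M$ with $t>q_d+K$. With (5), these two facts give
$$\tau_d<q_d+k,\qquad q_d+K<Q.\tag{7}$$

*Step 4: strict classes.* We show that a strict class $d$ in group $j$ satisfies
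$$\ell_j(Q)\le k+E_j[t-q_d-k;\ t>\tau_d],\tag{8}$$
where the last term is zero if $\tau_d=\infty$.

If $\tau_d<\infty$, then $q_d=\sup U$, so $U$ is constant from $\tau_d$. Hence $\tau_d\ge Q$ in all cases, and (8) is immediate if $Q=\infty$. If $Q<\infty$, then $q_d=U(Q)\le Q$ whenever $\tau_d$ is finite. It therefore suffices to prove, for $\tau_d>Q$, that
$$E_j[t-Q\mid Q<t<\tau_d]\le k.\tag{9}$$

For $t\in[Q,\tau_d)$ we have
$$R_d(t)<\sup R_d\le U(Q)=U(t)\le Q.$$
Any report that is optimal for such a type must have $a(r,d)<s(r)$, or else $U(t)\le R_d(t)$. At such a report the IRS checks with positive probability and does not always escalate class $d$. Hence $e(r,d)\le k$.

Let $\sigma=R_d'(Q+)>0$. Type $Q$ pays less than $Q$, so its report has slope below one, and $\sigma<1$ by Lemma 2. Let $[t_0,t_1]\ni Q$ be the maximal interval on which $R_d$ equals its right tangent at $Q$.

Types in $(t_0,t_1)$ pay less than their liability, so by Lemma 2 their reports have this tangent as their payment line. These reports are therefore optimal for type $Q$. They also share one declaration $x_0\le t_0$, the fixed point of the line.

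Again by Lemma 2, the events $\{t_0<t<t_1\}$ and $\{t_1<t<\tau_d\}$ coincide with $\{a=\sigma\}$ and $\{0<a<\sigma\}$. Both are determined by $(r,d)$, and $e\le k$ on both. So the mean of $t-x$ on each is at most $k$.

On the second event $x\le R_d(t)<Q$, so the mean of $t-Q$ there is at most $k$. For the first event, suppose $t_1>Q$. The distribution $F_j$ truncated at $t_1$ has hazard rate
$$\frac{1}{I_j(t)}\cdot\frac{\bar F_j(t)}{\bar F_j(t)-\bar F_j(t_1)},$$
which is nondecreasing by (H). Its mean residual life is thus nonincreasing, and
$$E_j[t-Q\mid Q<t<t_1]\le E_j[t-t_0\mid t_0<t<t_1]\le E_j[t-x_0\mid t_0<t<t_1]\le k.$$
Averaging over $(Q,t_1)$ and $(t_1,\tau_d)$ proves (9).

*Step 5: splitting lenient classes.* Give every strict class the cutoff $Q$. For a lenient class, drop subscripts and note that $q\le\tau<Q$ by (7). Give it the cutoff $q$ with probability
$$\theta=\frac{F(Q)-F(\tau)}{F(Q)-F(q)}\in(0,1],$$
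and the cutoff $Q$ otherwise, independently of $t$.

The cost of a plan, (S) and (F) depend on the cutoffs only through the joint distribution of group and cutoff. With detailed data, any such distribution is generated by a schedule: apply the conditional quantile function to $z$.

The split has three properties.

(a) *Fewer firms need checking.* We have $\theta\bar F(q)=F(Q)-F(\tau)+\theta\bar F(Q)\le\bar F(\tau)$.

(b) *The loss does not rise:*
$$\theta\ell(q)+(1-\theta)\ell(Q)\le k+E[t-q-k;\ t>\tau].$$
Subtract $k$ from both sides. Types above $Q$ contribute weakly less on the left, because their cutoff is at least $q$. The remaining terms are $\theta E[t-q-k;\,q<t<Q]$ and $E[t-q-k;\,\tau<t<Q]$. They involve equal masses, and the first has the weakly lower conditional mean.

(c) *Each mimic can be replaced by one with a weakly higher liability.* For $t\in(q,\tau)$, define $\psi_d(t)\ge t$ by
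$$F(\psi_d(t))-F(q)=\frac{F(t)-F(q)}{1-\theta}.$$
This interval is null if $\theta=1$. The map carries $F$ on $(q,\tau)$ to $(1-\theta)F$ on $(q,Q)$. The latter is the distribution of the firms above $q$ that lie below their new cutoff. Set $\psi_d(t)=t$ for $t\le q$ and for strict classes.

Let $\Lambda$ be the distribution of $(\psi_d(t),x)$ on the event $M\cap\{x<t\}$. By (5) and (c), it satisfies (S). For $C\subseteq(-\infty,Q)$, (6) and Step 3 give
$$\int_{u\in C}(t-u-K)^+d\Lambda\ \ge\ \kappa P(N\cap V,\ x\in C)\ \ge\ \kappa E[\bar F_j(\tau_d);\ d\text{ lenient},\ q_d\in C].$$
By (a), this implies (F).

The event $V$ contains $M$ and, disjointly, the lenient firms in $N$. So (a) gives $P(V)\ge|\Lambda|+P(q<Q,\ t\ge q)$ for the new schedule. Substituting this, (8) and (b) into (4) shows that the loss is at least $\mathcal L(q,Q)+\kappa|\Lambda|$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

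*Proof of Theorem 1.* By Propositions 2 and 3, the infimum of equilibrium losses equals the infimum of plan costs. We show that the latter is attained.

Take a minimizing sequence of plans. Since $\ell_j(q)\ge\max\{-q,0\}$, the frontiers are bounded below and the distributions of $(j,q)$ are tight when $q$ ranges over $(-\infty,\infty]$. Along a subsequence, $Q_n\to Q$, these distributions converge weakly, and $\Lambda_n\to\Lambda$ vaguely. The limit satisfies $q\le Q$.

Test (S) against a continuous, compactly supported $g\ge0$. The left side is lower semicontinuous, and $\int_{t<q}g\,dF_j$ is bounded and continuous in $q$. So (S) passes to the limit.

Test (F) against a continuous $g\ge0$ with compact support in $(-\infty,Q)$. For large $n$, this support lies below $Q_n$. Both sides converge, because the $t$-marginals of $\Lambda_n$ are dominated by a fixed distribution with a finite mean. So (F) passes to the limit.

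Each of $E[\ell_j(q)]$, $P(q<Q,\ t\ge q)$ and $|\Lambda|$ is a supremum of such test integrals, and hence lower semicontinuous along the sequence. The limit plan is therefore optimal.

Proposition 2 turns it into a frontier equilibrium. A mass $|\Lambda|/\pi$ of mimics is detected, which gives the first property. The second follows from (S) and (F), since $\bar F_j>0$. ∎

*Proof of Corollary 1.* If $P(V)=0$, almost every class is strict by Step 3 of A.3. Then (4) and (8) give a loss of at least $\sum_jp_j\ell_j(Q)\ge G^A$.

So a loss below $G^A$ requires $P(V)>0$. At reports in $V$, we have $E[(e-k)^+\mid r]=\kappa>0$ and $E[e\mid r]\le k$. Hence $e(r,d)$ varies with $d$ given $r$, and several classes file the report. The equality reads $h(\bar e-k)=\kappa$. ∎

## Appendix B Comparisons and the value of data

We use one construction repeatedly. Fix a schedule and $\gamma>0$. Suppose that a mass of at least $\kappa/\gamma$ firms lie below their own cutoff and have $t\ge u+K+\gamma$ for every cutoff $u<Q$. Distribute a mass $\kappa/\gamma$ of them over these cutoffs, in proportion to the mass bunching there. This satisfies (S) and (F). Proposition 2 then gives an equilibrium with
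$$\text{loss}\le\mathcal L(q,Q)+\kappa^2/\gamma.\tag{10}$$

### B.1 Proof of Theorem 2

*The ranking.* The inequality $G^B\le G^C$ is immediate. Theorem 1 gives $G^C\le G^N$, and with Proposition 3 it gives $G^N\le G^N_{\rm co}$. A uniform cutoff with $\Lambda=0$ is a plan, so Proposition 2 gives $G^N_{\rm co}\le G^A$.

*Coarse data, lower bound.* Take any equilibrium and use the notation of A.3. For a lenient group, $t-q_j-k<0$ on $(q_j,\tau_j)$ by (7). Hence
$$\ell_j(q_j)\le k+E_j[t-q_j-k;\ t>\tau_j].$$
Give strict groups the cutoff $Q$ and lenient groups the cutoff $q_j<Q-k$. By (4) and (8), the loss is at least the weighted sum of the $\ell_j$ at these cutoffs.

It remains to show that some group is strict. Otherwise, take the group with the largest $q_j$. By Step 3 it has mimics with $t>q_j+K$. But by (5) and (7), a mimic from group $i$ has $t\le\tau_i<q_i+k\le q_j+k$, a contradiction. The cutoffs are thus feasible for $G^0$.

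*Coarse data, limit.* Take a minimizer for $G^0$, with largest cutoff $Q$. If it is uniform, then $G^0=G^A$ and we are done. Otherwise $Q>0$, since each $\ell_j$ is strictly decreasing on $(-\infty,0]$.

Lower each cutoff below $Q$ by $\varepsilon>0$. A positive mass of frontier firms, independent of $\kappa$, then have $u+k+\varepsilon/2\le t<Q$ for every lower cutoff $u$. For small $\kappa$, (10) applies with $\gamma=\varepsilon/4$. Let $\kappa\to0$ and then $\varepsilon\to0$.

*Detailed data.* Choose minimizers $q_j^*$ of the $\ell_j$. Let $\bar u$ be an upper bound for the finite ones, and let $\beta=P(t\ge\bar u+k+2)>0$.

For $\kappa\le\beta$, give a fraction $\kappa/\beta$ of each group the cutoff $Q=\infty$, and the rest the cutoff $q_j^*$. Then (10) applies with $\gamma=1$ and yields
$$G^N\le G^B+k\kappa/\beta+\kappa+\kappa^2 .\qquad∎$$

### B.2 Proof of Proposition 4

*Part 1.* For each $\kappa$, choose a coarse schedule with $\mathcal L\le G^C+\kappa^2$ whose frontier is its largest cutoff. Since $G^C\le G^B+\kappa$, its cutoffs converge to the $q_j^*$.

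So for some fixed $\gamma>0$ and all small $\kappa$, every lower cutoff is below $Q-K-2\gamma$. The frontier firms with $t\in(Q-\gamma,Q)$ have mass bounded away from zero. By (10), $G^N_{\rm co}\le G^C+\kappa^2(1+1/\gamma)$. Theorem 2 completes the claim.

*Part 2.* The vector $(q_j^*)$ is the unique unconstrained minimizer and is infeasible for $G^0$. Hence $G^0>G^B$. The claim for coarse data and the upper bound for detailed data now follow from Theorem 2.

For the lower bound, let $q_i^*\in(Q^*-k,Q^*)$, and consider optimal plans as $\kappa\to0$. Their costs tend to $G^B$, so in each group the cutoff converges to $q_j^*$ in probability.

Most of group $i$ therefore has a lower cutoff than most of the top group, and so lies below the frontier. The buffer property gives $\liminf Q\ge q_i^*+k>Q^*$. It follows that $P(q<Q)\to1$. With $n_j=p_j\bar F_j(q_j^*)>0$,
$$G^N\ge G^B+\kappa\sum_jn_j-o(\kappa).$$
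Under commitment, the schedule $(q_j^*)$ leaves the top group unchecked, so
$$G^C\le G^B+\kappa\sum_{j:\,q_j^*<Q^*}n_j .$$
The difference is at least a positive constant times $\kappa$ for small $\kappa$. ∎
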